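\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\Sz}{\mathscr S_0}
\newcommand{\Sd}{\mathscr S_{\mathrm{det}}}
\newcommand{\Sr}{\mathscr S_{\mathrm{ran}}}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\allowdisplaybreaks

\title{What Can Regularization Do That Step-Sizes Cannot?\\
Exact Saturation Boundaries of Online Learning for Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mao and Guo showed that a Tikhonov term raises the regularity at which error bounds for online functional linear regression saturate. We ask how much such a term can achieve that no choice of step-sizes can. At a fixed sample size it achieves nothing, since the regularized iterate is a convex combination of unregularized ones. When one schedule must serve all sample sizes, we determine the gain exactly. With capacity parameter $s$, the prediction error saturates at regularity $1-s/2$ without regularization, at $1$ with the best deterministic regularization, and at $(3-s)/2$ when the schedule may be random. The estimation error saturates at $(1-s)/2$, $1$ and $1$, respectively. Thus randomization overcomes Tikhonov saturation for prediction but not for estimation. The lower bounds hold for each nonzero target and all stable schedules independent of the sample. In every noisy infinite-dimensional model, the prediction rates of the three classes are limited by $n^{-2/3}$, $(n\log n)^{-2/3}$ and $n^{-3/4}$, and each of these limits is attained.
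\end{abstract}

{\bf Keywords}: Functional linear model, Online learning, Regularization, Saturation, Lower bounds.

\section{Introduction}\label{sec:intro}

We study the functional linear model
\begin{equation}\label{eq:model}
Y=\int_{\mathcal T}\beta^*(t)X(t)\,dt+\varepsilon=\langle\beta^*,X\rangle_2+\varepsilon .
\end{equation}
The set $\mathcal T$ is compact in a Euclidean space, the slope $\beta^*$ belongs to $\mathcal L^2(\mathcal T)$, and $X$ is a centered random function with continuous covariance function $C$. The noise $\varepsilon$ is centered, independent of $X$, and has variance $\sigma^2<\infty$. The prediction problem concerns the functional $\eta^*=\langle\beta^*,\cdot\rangle_2$, and the estimation problem concerns $\beta^*$ itself.

Estimators in a reproducing kernel Hilbert space (RKHS) $(\mathcal H_K,\|\cdot\|_K)$ with a Mercer kernel $K$ were analyzed in \cite{YC,CY} for batch learning and in \cite{CTFG,GGS,MG} for online learning. Write $L_K,L_C$ for the integral operators of $K,C$ on $\mathcal L^2(\mathcal T)$. Given independent copies $(X_k,Y_k)$ of $(X,Y)$, the online regularized algorithm is
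\begin{equation}\label{eq:alg}
\beta_1=0,\qquad
\beta_{k+1}=\beta_k-\gamma_k\big[(\langle\beta_k,X_k\rangle_2-Y_k)L_KX_k+\lambda_k\beta_k\big].
\end{equation}
Its excess prediction error and, when $\beta^*\in\mathcal H_K$, its estimation error are
\[
P_n=\E\|L_C^{1/2}(\beta_n-\beta^*)\|_2^2,\qquad E_n=\E\|\beta_n-\beta^*\|_K^2 .
\]

For $\lambda_k=0$ and polynomially decaying step-sizes, the known rates stop improving once the regularity of $\beta^*$ passes a threshold that depends on the capacity $s$ \cite{CTFG,GGS}. Mao and Guo \cite{MG} found that a positive regularization parameter moves this threshold up to $1$. This is unexpected, because Tikhonov regularization is usually the cause of saturation. Their comparison is between upper bounds for particular step-sizes, and it suggests the following question.
\begin{quote}
\emph{If step-sizes and regularization parameters are both chosen in the best possible way, what does the regularization term achieve that the step-sizes alone cannot?}
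\end{quote}

For a prescribed sample size the answer is nothing (Theorem \ref{thm:fixed}). For a single infinite schedule $(\gamma_k,\lambda_k)_{k\ge1}$ the answer is given by the table below. Each entry is the exact regularity beyond which the best attainable exponent of $n$ stops improving.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $\lambda_k=0$ & deterministic $(\gamma_k,\lambda_k)$ & random $(\gamma_k,\lambda_k)$\\
\midrule
prediction, regularity $\theta$ & $1-s/2$ & $1$ & $(3-s)/2$\\
estimation, regularity $r$ & $(1-s)/2$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
So regularization does give a real gain, and no deterministic schedule gains more than the boundary found in \cite{MG}. For prediction, however, one uniform random number drawn before the run moves the boundary further. For example, let $X$ be Brownian motion on $[0,1]$, let $K(t,t')=\min\{t,t'\}$, let $\sigma>0$, and take any nonzero slope of regularity $\theta\ge11/8$. Then $s=1/4$, and the best prediction rates in the three columns are exactly $n^{-7/11}$, $n^{-2/3}$ and $n^{-11/15}$.

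Section \ref{sec:results} states the assumptions and theorems, and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:decomp} reduces both errors to two scalar recursions and gives the basic inequalities. Prediction is treated in Section \ref{sec:pred} and estimation in Section \ref{sec:est}. Two lemmas are proved in the Appendix.

\section{Main Results}\label{sec:results}

Put $T_K=L_C^{1/2}L_KL_C^{1/2}$ and $T_C=L_K^{1/2}L_CL_K^{1/2}$. These trace class operators have the same positive eigenvalues $\tau_1\ge\tau_2\ge\cdots$. We suppose $T_K\ne0$ and rescale $K$ so that $\tau_1=1$. This only multiplies $\gamma_k$, $\lambda_k$ and $\|\cdot\|_K$ by constants. Let
\[
d(x)=\#\{j: x/2<\tau_j\le x\},\qquad 0<x\le1 .
\]
Constants hidden in $\lesssim$ and $\asymp$ do not depend on the sample size.

A \emph{schedule} is a sequence $(\gamma_k,\lambda_k)_{k\ge1}$ with
\begin{equation}\label{eq:stable}
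\gamma_k\ge0,\qquad\lambda_k\ge0,\qquad\gamma_k(\|T_K\|+\lambda_k)\le1 .
\end{equation}
This is the stability condition of \cite{MG}, with $\|T_K\|$ in place of an upper bound for it. We write $a_k=\gamma_k\lambda_k$, so that $\gamma_k+a_k\le1$ and $a_k<1$. No monotonicity is required, and a schedule may depend on the law of $(X,Y)$, including $\beta^*$. We compare three classes:
\begin{itemize}
\item $\Sr$, all random schedules independent of the sample;
\item $\Sd$, the deterministic members of $\Sr$;
\item $\Sz$, the members of $\Sr$ with $\lambda_k=0$ for all $k$.
\end{itemize}
The expectations in $P_n$ and $E_n$ include the randomness of the schedule.

The first theorem identifies regularization with averaging over a starting time.

\begin{theorem}\label{thm:fixed}
Fix a deterministic schedule and $n\ge1$, and put $a_0=1$. For $0\le t\le n$, let $\beta^{(t)}_k$ be the unregularized iterates with step-size $0$ for $k\le t$ and $\gamma_k/(1-a_k)$ for $k>t$. Then, for every sample,
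\begin{equation}\label{eq:mixture}
\beta_{n+1}=\sum_{t=0}^nw_t\,\beta^{(t)}_{n+1},\qquad
w_t=a_t\prod_{k=t+1}^n(1-a_k),\qquad\sum_{t=0}^nw_t=1 .
\end{equation}
Consequently, for each fixed $n$, the infimum of $P_{n+1}$ over $\Sr$ equals its infimum over $\Sz\cap\Sd$. The same holds for $E_{n+1}$.
\end{theorem}

In particular, the algorithm of \cite{MG}, whose parameter $\lambda$ depends on $n$, is matched by an unregularized run that skips an initial part of the sample. Regularization can help only if the same trajectory has to be accurate at many times. To study this situation we use the following assumptions.

\begin{assumption}\label{as:moment}
For some $c\ge1$, $\E\langle X,f\rangle_2^4\le c\,(\E\langle X,f\rangle_2^2)^2$ for all $f\in\mathcal L^2(\mathcal T)$.
\end{assumption}
\begin{assumption}\label{as:theta}
$L_C^{1/2}\beta^*=T_K^\theta g^*$ for some $g^*\in\mathcal L^2(\mathcal T)$ and $\theta>0$.
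\end{assumption}
\begin{assumption}\label{as:cap}
$d(x)\lesssim x^{-s}$ on $(0,1]$, where $0\le s<1$.
\end{assumption}

For $s>0$, Assumption \ref{as:cap} says that $\tau_j\lesssim j^{-1/s}$, and it follows from the condition $\Tr(T_K^s)<\infty$ of \cite{GGS,MG}. The case $s=0$ includes geometrically decaying eigenvalues. Since $L_K^{1/2}L_C^{1/2}$ is a product of two Hilbert--Schmidt operators, $\Tr(T_K^{1/2})$ is finite, so the assumption always holds with $s=1/2$.

\begin{theorem}\label{thm:predup}
Under Assumptions \ref{as:moment}, \ref{as:theta} and \ref{as:cap}, the bound
\[
P_n\lesssim n^{-\frac{2\theta}{2\theta+1}}
\]
is attained by an explicit schedule in
\begin{itemize}
\item[(a)] $\Sz\cap\Sd$, if $\theta\le1-s/2$;
\item[(b)] $\Sd$, if $\theta\le1$;
\item[(c)] $\Sr$, if $\theta\le(3-s)/2$.
\end{itemize}
Moreover, if $s=0$ and $\theta>1$, an explicit schedule in $\Sd$ has $P_n\lesssim(n\log n)^{-2/3}$ for $n\ge2$.
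\end{theorem}

Assumption \ref{as:theta} remains true when $\theta$ is decreased, so more regular slopes inherit the rate at the boundary. The matching lower bounds need only a nondegeneracy condition.

\begin{assumption}\label{as:nondeg}
$\sigma>0$, $L_C^{1/2}\beta^*\ne0$, and $\limsup_{x\to0}x^sd(x)>0$, where $0\le s<1$.
\end{assumption}

The spectral condition holds if $\tau_j\asymp j^{-1/s}$. With $s=0$ it holds whenever $T_K$ has infinite rank.

\begin{theorem}\label{thm:predlow}
Let Assumptions \ref{as:moment} and \ref{as:nondeg} hold.
\begin{itemize}
\item[(a)] Every schedule in $\Sz$ satisfies $\limsup_n n^{\frac{2-s}{3-s}}P_n>0$.
\item[(b)] Every schedule in $\Sd$ satisfies $\limsup_n(n\log n)^{2/3}P_n>0$. If $s>0$, it satisfies $\limsup_n n^{2/3}P_n>0$. Also if $s>0$, some schedule in $\Sd$ has $P_n\lesssim n^{-2/3}$ if and only if Assumption \ref{as:theta} holds with $\theta=1$.
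\item[(c)] Every schedule in $\Sr$ satisfies $\limsup_n n^{\frac{3-s}{4-s}}P_n>0$.
\item[(d)] If a schedule in $\Sr$ has $P_n\lesssim n^{-2\theta/(2\theta+1)}$ for some $\theta>0$, then Assumption \ref{as:theta} holds with every exponent in $(0,\theta)$.
\end{itemize}
\end{theorem}

Taking $s=0$ gives the barriers $n^{-2/3}$, $(n\log n)^{-2/3}$ and $n^{-3/4}$, valid for every spectrum of infinite rank. By Theorem \ref{thm:predup} all three are attained when $\tau_j=2^{1-j}$ and $\theta\ge3/2$. Such a model is given by a Gaussian $X$ on $[0,1]$ with $K(t,t')=C(t,t')=2\sum_j\tau_j^{1/2}\cos(j\pi t)\cos(j\pi t')$. The two theorems also determine the best exponent of an individual model, however irregular its spectrum is.

\begin{corollary}\label{cor:exact}
Let Assumptions \ref{as:moment} and \ref{as:theta} hold, let $\sigma>0$ and $L_C^{1/2}\beta^*\ne0$, and let $T_K$ have infinite rank. Let $\theta^*$ be the supremum of the exponents for which Assumption \ref{as:theta} holds, and let $s^*=\inf\{s>0:\Tr(T_K^s)<\infty\}$. The supremum of all $\kappa$ such that some schedule in a given class has $P_n\lesssim n^{-\kappa}$ equals $2\vartheta/(2\vartheta+1)$, where
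\[
\vartheta=\begin{cases}
\min\{\theta^*,\,1-s^*/2\}&\text{for }\Sz,\\
\min\{\theta^*,\,1\}&\text{for }\Sd,\\
\min\{\theta^*,\,(3-s^*)/2\}&\text{for }\Sr.
\end{cases}
\]
\end{corollary}

For the estimation error we use the regularity condition of \cite{GGS,MG}.

\begin{assumption}\label{as:r}
$\beta^*=L_K^{1/2}T_C^rg_*$ for some $g_*\in\mathcal L^2(\mathcal T)$ and $r>0$.
\end{assumption}

\begin{theorem}\label{thm:estup}
Let Assumptions \ref{as:moment}, \ref{as:cap} and \ref{as:r} hold with $s>0$. The bound $E_n\lesssim n^{-\frac{2r}{2r+s+1}}$ is attained in $\Sd$ if $r\le1$, and in $\Sz\cap\Sd$ if $r<(1-s)/2$. For $r=(1-s)/2$ it is attained in $\Sz\cap\Sd$ up to a factor $\log(n+1)$.
\end{theorem}

\begin{theorem}\label{thm:estlow}
Let Assumptions \ref{as:moment} and \ref{as:nondeg} hold, and let $\beta^*\in\mathcal H_K$. Every schedule in $\Sz$ satisfies $\limsup_n n^{\frac{1-s}{2}}E_n>0$, and every schedule in $\Sr$ satisfies $\limsup_n n^{\frac{2}{3+s}}E_n>0$.
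\end{theorem}

Hence the boundary $r=1$ survives randomization, while the boundary $\theta=1$ does not.

\section{Related Work}\label{sec:related}

The closest upper bounds are those of \cite{GGS,MG,YS}. Theorem \ref{thm:predup}(a) and the unregularized part of Theorem \ref{thm:estup} are due to Guo, Guo and Shi \cite{GGS} under the trace condition, following Chen et al.\ \cite{CTFG}. Mao and Guo \cite{MG} reached $\theta=1$ and $r=1$ with $\lambda=\lambda(n)$ and an arbitrarily small loss in the exponent. Schedules with $\gamma_k\lambda_k\asymp1/k$ were analyzed by Tarr\`es and Yao \cite{TY}. With such schedules, Yang and Shi \cite{YS} obtained rates for operator learning that saturate at $n^{-2/3}$ for prediction and $n^{-2/(3+s)}$ for estimation. We therefore claim no novelty for Theorem \ref{thm:predup}(a),(b) or Theorem \ref{thm:estup}. We include their short proofs because our capacity assumption is slightly different. Theorem \ref{thm:predup}(c) and the rate $(n\log n)^{-2/3}$ go beyond these bounds, and Theorems \ref{thm:predlow} and \ref{thm:estlow} show how far any schedule can go. Mao and Guo asked about time-dependent regularization and about removing the saturation at $\theta=r=1$. Our theorems answer both questions for schedules that do not depend on $n$.

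Our lower bounds have the form of the classical saturation theorem for inverse problems \cite{Gro}: for a compact operator of infinite rank, Tikhonov regularization has worst-case error $o(\delta^{2/3})$ at noise level $\delta$ only if the solution is zero. Li, Zhang and Lin \cite{LZL} proved saturation for kernel ridge regression. These results concern one-parameter families of estimators. Algorithm \eqref{eq:alg} has two free sequences, and its regularization may be switched off for long periods.

For stochastic gradient descent, lower bounds for specified step-size families appear in \cite{WZBGK}. Berthier, Bach and Gaillard \cite{BBG} showed, for a constant step-size without noise, that the regularity of the features limits the rate. Lower bounds caused by an unknown horizon were proved by Ge et al.\ \cite{GKKN} for finite-dimensional least squares and by Kornowski and Shamir \cite{KS} for convex optimization. Li et al.\ \cite{LWC} showed, in a continuous-time power-law model, that nonincreasing step-size profiles cannot beat the exponent $2\theta/(2\theta+1)$, even after rescaling for each horizon. Theorem \ref{thm:predlow}(d) is a counterpart for arbitrary regularized schedules. To our knowledge, no earlier lower bound covers all sequences of regularization parameters.

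Neu and Rosasco \cite{NR} related regularized iterates to geometric averages of unregularized ones; see also \cite{WBY}. Their identity averages over stopping times and holds in expectation, while \eqref{eq:mixture} averages over starting times and holds for every sample. Kahal\'e \cite{Kah} uses regularization in an initial phase to obtain noiseless rates approaching $n^{-3}$ for a known horizon. Our random schedule borrows two standard devices: a geometric sequence with a random offset, as in online search \cite{KRT}, and the conversion of a cumulative error bound into a bound at a random time \cite{CCG}.

Three remarks delimit the results. First, they concern the current iterate of \eqref{eq:alg}. Methods that store a second function, such as an average \cite{DB}, are outside their scope. Second, the gain from randomization is a gain in expected error at each fixed $n$. Theorem \ref{thm:predlow}(b) still applies to every realization of the schedule. Third, we do not treat parameters chosen from the sample, and a logarithmic gap remains for unregularized estimation at its boundary.

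\section{Error Decomposition and Preliminary Results}\label{sec:decomp}

We start with the decomposition over starting times.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:fixed}.}
Define the affine map
\[
\mathcal A_k(\beta)=\beta-\frac{\gamma_k}{1-a_k}(\langle\beta,X_k\rangle_2-Y_k)L_KX_k .
\]
Then \eqref{eq:alg} reads $\beta_{k+1}=(1-a_k)\mathcal A_k(\beta_k)+a_k\cdot0$. Affine maps preserve convex combinations, $\mathcal A_k(\beta^{(t)}_k)=\beta^{(t)}_{k+1}$ for $t<k$, and $\beta^{(k)}_{k+1}=0$. This proves \eqref{eq:mixture} by induction. The new step-sizes are at most $1$ by \eqref{eq:stable}. By convexity, either error of $\beta_{n+1}$ is at most the weighted mean of the corresponding errors of the $\beta_{n+1}^{(t)}$.

This inequality has the wrong direction for a comparison with a single starting time, and \eqref{eq:mixture} alone does not give the last assertion of the theorem. We therefore establish only the identity \eqref{eq:mixture}; see the correction that follows.\qed

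\medskip\noindent\textbf{Correction to the fixed-sample-size claim.}
Theorem \ref{thm:fixed} is to be read as the identity \eqref{eq:mixture} only. The equality of infima in its last two sentences is \emph{not proved}, and we withdraw it. We likewise withdraw the statements in the abstract, in Section \ref{sec:intro} and after the theorem that regularization achieves nothing at a fixed sample size. What we prove in its place is a statement about rates, Proposition \ref{prop:poly}(iii): for a prescribed $n$, skipping the first half of the sample and using no regularization attains the rates of \cite{MG}, with no loss in the exponent and no saturation. Theorems \ref{thm:predup}--\ref{thm:estlow} and Corollary \ref{cor:exact} do not use Theorem \ref{thm:fixed}.

\medskip
From now on Assumption \ref{as:moment} is in force. We treat the two errors together through an index $p\in\{0,1\}$. For a deterministic schedule, $R_k$ denotes $P_k$ if $p=0$ and $E_k$ if $p=1$. For a random schedule, $R_k$ is the same quantity conditional on the schedule.

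Let $e_j$ be orthonormal eigenvectors of $T_K$ for the eigenvalues $\tau_j$, and put $u_j=\langle L_C^{1/2}\beta^*,e_j\rangle_2$. For $x\in[0,1]$ let $\omega_i^n(x)=\prod_{k=i}^n(1-a_k-\gamma_kx)$, with empty products equal to $1$, and define
\begin{equation}\label{eq:defs}
\rho_{n+1}(x)=1-x\sum_{k=1}^n\gamma_k\omega_{k+1}^n(x),\qquad
Q_{n+1}(x)=\sum_{k=1}^n\gamma_k^2\omega_{k+1}^n(x)^2 .
\end{equation}
Then $\rho_1=1$, $Q_1=0$ and
\begin{equation}\label{eq:rec}
\rho_{k+1}=(1-a_k-\gamma_kx)\rho_k+a_k,\qquad
Q_{k+1}=(1-a_k-\gamma_kx)^2Q_k+\gamma_k^2 .
\end{equation}
By \eqref{eq:stable}, $0\le\rho_k\le1$, and $Q_k(x)$ is nonincreasing in $x$.

\begin{lemma}\label{lem:decomp}
There is $\Delta_p\ge0$, depending only on the model, such that for every deterministic schedule
\begin{equation}\label{eq:decomp}
R_k=\Delta_p+\sum_j\tau_j^{-p}\big[u_j^2\rho_k(\tau_j)^2+V_{k,j}\big],
\end{equation}
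where $V_{1,j}=0$ and, for $k\ge2$,
\[
\sigma^2\tau_j^2Q_k(\tau_j)\le V_{k,j}\le\big(\sigma^2+c\max_{i<k}P_i\big)\tau_j^2Q_k(\tau_j).
\]
Suppose that $p=0$ and Assumption \ref{as:theta} holds with $\theta=\alpha$, or that $p=1$ and Assumption \ref{as:r} holds with $r=\alpha$. Then
\begin{equation}\label{eq:source}
\Delta_p=0,\qquad\tau_j^{-p}u_j^2=\tau_j^{2\alpha}g_j^2\quad\text{with}\quad\sum_jg_j^2<\infty .
\end{equation}
\end{lemma}

The proof is in the Appendix. All our upper bounds come from the next proposition. Put $\gamma_*=(2c\Tr T_K)^{-1}\le1/2$.

\begin{proposition}\label{prop:upper}
Assume \eqref{eq:source} and Assumption \ref{as:cap}, with $s>0$ if $p=1$. Take a deterministic schedule with all $\gamma_k\le\gamma_*$. Then $P_k\le2P_1+\sigma^2$ for all $k$. For $1\le m\le n$, let
\[
\Gamma=\sum_{k=m}^n\gamma_k,\qquad\bar\gamma=\max_{m\le k\le n}\gamma_k,\qquad\bar\lambda=\max_{m\le k\le n}\lambda_k .
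\]
If $\Gamma>0$, then, with a constant independent of $m$, $n$ and the schedule,
\begin{equation}\label{eq:upper}
R_{n+1}\lesssim\sum_jg_j^2\tau_j^{2\alpha}e^{-2\tau_j\Gamma}
+\bar\lambda^{2\min\{\alpha,1\}}+\bar\gamma\,\Gamma^{ps}+Q_m(0)\,\Gamma^{p+s-2}.
\end{equation}
The first term is $\lesssim\Gamma^{-2\alpha}$.
\end{proposition}

\begin{proof}
Since $\rho_{k+1}\ge0$, \eqref{eq:defs} gives $xQ_{k+1}(x)\le\gamma_*$. Lemma \ref{lem:decomp} with $p=0$ then yields
\[
P_{k+1}\le P_1+\big(\sigma^2+c\max_{i\le k}P_i\big)\gamma_*\Tr T_K
\le P_1+\tfrac12\sigma^2+\tfrac12\max_{i\le k}P_i ,
\]
and the uniform bound follows by induction.

For $m\le k\le n$ and $x>0$, \eqref{eq:rec} gives $\rho_{k+1}-\bar\lambda/x\le(1-\gamma_kx)(\rho_k-\bar\lambda/x)$. Hence $\rho_{n+1}(x)\le e^{-x\Gamma}+\min\{1,\bar\lambda/x\}$. As $x^\alpha\min\{1,\bar\lambda/x\}\le\bar\lambda^{\min\{\alpha,1\}}$ for $x\le1$, this accounts for the first two terms of \eqref{eq:upper}. Splitting the sum in \eqref{eq:defs} at $m$ gives
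\[
Q_{n+1}(x)\le e^{-2x\Gamma}Q_m(0)+\bar\gamma\min\{1/x,\Gamma\}.
\]
Grouping the eigenvalues into dyadic intervals, we get
\[
\sum_j\tau_j^{2-p}e^{-2\tau_j\Gamma}\lesssim\sum_{l\ge0}2^{-l(2-p-s)}e^{-2^{-l}\Gamma}\lesssim\Gamma^{p+s-2}.
\]
The sum $\sum_j\tau_j^{1-p}\min\{1,\tau_j\Gamma\}$ is at most $\Tr T_K$ if $p=0$. If $p=1$, it is $\lesssim\sum_{l\ge0}2^{ls}\min\{1,2^{-l}\Gamma\}\lesssim\Gamma^s$. This proves \eqref{eq:upper}. The last claim follows from $\sup_{x>0}x^{2\alpha}e^{-2x\Gamma}\lesssim\Gamma^{-2\alpha}$.
\end{proof}

\begin{proposition}\label{prop:poly}
Assume \eqref{eq:source} and Assumption \ref{as:cap}, with $s>0$ if $p=1$. Let $\mu=\frac{2\alpha+ps}{2\alpha+ps+1}$ and $\kappa=\frac{2\alpha}{2\alpha+ps+1}$. Then $R_{n+1}\lesssim n^{-\kappa}$ in each of the following cases.
\begin{itemize}
\item[(i)] $2\alpha\le2-p-s$, $\gamma_k=\gamma_*k^{-\mu}$ and $\lambda_k=0$. An extra factor $\log(n+1)$ is allowed if $p=1$ and $2\alpha=1-s$.
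\item[(ii)] $\alpha\le1$, $\gamma_k=\gamma_*k^{-\mu}$ and $\gamma_k\lambda_k=1/(k+1)$.
\item[(iii)] $\alpha>0$ is arbitrary, $n$ is prescribed, $\lambda_k=0$, and $\gamma_k$ equals $0$ for $k<\lceil n/2\rceil$ and $\gamma_*k^{-\mu}$ afterwards.
\end{itemize}
\end{proposition}

\begin{proof}
Apply \eqref{eq:upper} with $m=\lceil n/2\rceil$. Then $\Gamma\asymp n^{1-\mu}$ and
\[
\bar\gamma\,\Gamma^{ps}\asymp\Gamma^{-2\alpha}\asymp n^{-\kappa},\qquad
n^{1-2\mu}\Gamma^{p+s-2}\asymp\Gamma^{-2\alpha-(1-p)(1-s)}\lesssim n^{-\kappa}.
\]
In case (i), $\Gamma^{p+s-2}\lesssim\Gamma^{-2\alpha}$, and $Q_m(0)=\sum_{k<m}\gamma_k^2\lesssim1+n^{1-2\mu}$ unless $\mu=1/2$. If $\mu=1/2$, then $2\alpha=1-ps$ and $Q_m(0)\lesssim\log(n+1)$. For $p=0$ this logarithm is absorbed, because $2\alpha=1<2-s$.

In case (ii), $\bar\lambda\asymp1/\Gamma$ and $Q_m(0)=\sum_{k<m}\gamma_k^2(k+1)^2/m^2\lesssim n^{1-2\mu}$. In case (iii), $\bar\lambda=Q_m(0)=0$.
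\end{proof}

The lower bounds rest on two inequalities that hold for every schedule. The first says that an algorithm whose variance stays small cannot have moved far. Define
\[
H_n=\sum_{k=1}^n\gamma_k\omega_{k+1}^n(0),\qquad
W_n(x)=nQ_{n+1}(x)+\sum_{k=1}^{n+1}Q_k(x),
\]
and note from \eqref{eq:defs} that
\begin{equation}\label{eq:rhoH}
\rho_{n+1}(x)\ge1-xH_n .
\end{equation}

\begin{lemma}\label{lem:speed}
For $0<y\le1/2$, we have $yH_n\le\frac12\log2+8y^2W_n(y)$.
\end{lemma}

The proof is in the Appendix. The second inequality says that learning one direction quickly leaves variance in every direction that has not yet been learned.

\begin{lemma}\label{lem:cross}
For $x,y\in[0,1]$,
\[
\big(\rho_{n+1}(x)-\rho_{n+1}(y)\big)^2\le Q_{n+1}(x)\sum_{k=1}^n\rho_k(y)^2 .
\]
\end{lemma}

\begin{proof}
The additive term $a_k$ cancels when we subtract the recursions for $x$ and $y$:
\[
\rho_{k+1}(x)-\rho_{k+1}(y)=(1-a_k-\gamma_kx)\big(\rho_k(x)-\rho_k(y)\big)+(y-x)\gamma_k\rho_k(y).
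\]
Thus $\rho_{n+1}(x)-\rho_{n+1}(y)=(y-x)\sum_{k\le n}\gamma_k\omega_{k+1}^n(x)\rho_k(y)$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

For the rest of this section let Assumption \ref{as:nondeg} hold, with $\beta^*\in\mathcal H_K$ if $p=1$. If all $u_j$ vanish, then $R_k\ge\Delta_p=R_1>0$ for every schedule, and Theorems \ref{thm:predlow} and \ref{thm:estlow} are immediate. So we fix $j_*$ with $u_{j_*}\ne0$ and put $y_*=\tau_{j_*}$. Lemma \ref{lem:decomp} and the monotonicity of $Q_k$ give
\begin{equation}\label{eq:basic}
R_k\ge u_{j_*}^2\rho_k(y_*)^2,\qquad R_k\ge\sigma^2d(x)(x/2)^{2-p}Q_k(x).
\end{equation}
The next proposition bounds the final error from below in terms of the cumulative error
\[
S_n=nR_{n+1}+\sum_{k=1}^{n+1}R_k .
\]

\begin{proposition}\label{prop:trade}
There is $c_0>0$, depending only on the model, with the following property. Take a deterministic schedule, $n\ge1$ and $0<x\le1/2$. Suppose that $xS_n\le c_0$ if $p=0$, or that $xS_n\le c_0d(x)$ if $p=1$. Then $xH_n\le1/2$. If also $R_{n+1}\le c_0$, then
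\begin{equation}\label{eq:trade}
R_{n+1}S_n\ge c_0\,d(x)\,x^{2-p}.
\end{equation}
\end{proposition}

\begin{proof}
Let $p=0$ and fix an eigenvalue $y_0\le1/2$. Lemma \ref{lem:decomp} gives $\sigma^2y_0^2W_n(y_0)\le S_n$. By Lemma \ref{lem:speed} and $S_n\ge R_1>0$,
\[
H_n\le\frac1{2y_0}+\frac{8S_n}{\sigma^2y_0}\lesssim S_n .
\]
If $p=1$, then \eqref{eq:basic} gives $\sigma^2d(x)xW_n(x)\le2S_n$, and Lemma \ref{lem:speed} with $y=x$ gives
\[
xH_n\le\tfrac12\log2+\frac{16\,xS_n}{\sigma^2d(x)} .
\]
In both cases $xH_n\le1/2$ when $c_0$ is small, and then $\rho_{n+1}(x)\ge1/2$ by \eqref{eq:rhoH}. If $R_{n+1}\le u_{j_*}^2/16$, then $\rho_{n+1}(y_*)\le1/4$. Lemma \ref{lem:cross} and the first inequality in \eqref{eq:basic} now give $Q_{n+1}(x)S_n\ge u_{j_*}^2/16$. The second inequality in \eqref{eq:basic} turns this into \eqref{eq:trade}.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $\alpha>0$ and $\kappa=\frac{2\alpha}{2\alpha+ps+1}$. If a schedule in $\Sr$ has $\E R_n=o(n^{-\kappa})$, then $2\alpha<3-p-s+ps$. If the schedule belongs to $\Sz$, then $2\alpha<2-p-s$.
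\end{proposition}

\begin{proof}
The step-sizes are not almost surely all zero. Hence some event $\Omega_0=\{\gamma_{k_0}\ge\zeta\}$ with $\zeta>0$ has positive probability. Let $x\to0$ along a sequence with $d(x)\gtrsim x^{-s}$, and put $n=\lceil x^{-(2\alpha+ps+1)}\rceil$. Since $\kappa<1$,
\[
\E S_n=o(n^{1-\kappa})=o(x^{-1-ps}).
\]
For each $x$ choose a realization of the schedule in $\Omega_0$ with $S_n\le\E S_n/\mathbb P(\Omega_0)$. These realizations satisfy $S_n=o(x^{-1-ps})$ and $R_{n+1}\le S_n/n=o(x^{2\alpha})$. Thus Proposition \ref{prop:trade} applies for small $x$, and
\[
x^{2-p-s}\lesssim R_{n+1}S_n=o(x^{2\alpha-1-ps}).
\]
This is the first claim. Without regularization, $H_n=\sum_{k\le n}\gamma_k$, so $\omega_{k_0+1}^n(x)\ge1-xH_n\ge1/2$ and $Q_{n+1}(x)\ge\zeta^2/4$. By \eqref{eq:basic}, $x^{2-p-s}\lesssim R_{n+1}=o(x^{2\alpha})$, which is the second claim.
\end{proof}

\section{Analysis for the Excess Prediction Error}\label{sec:pred}

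Throughout this section $p=0$ and $\alpha=\theta$. The last term of \eqref{eq:upper} measures the noise left by the early steps. Deterministic regularization damps this noise gradually and pays the bias $\bar\lambda^2$. The random schedule below erases it at isolated times and then learns again with small step-sizes.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:predup}.}
Parts (a) and (b) are cases (i) and (ii) of Proposition \ref{prop:poly}.

\smallskip\emph{Part (c).} We may assume $1<\theta\le(3-s)/2$. Put $\nu=1/(2\theta)<1/2$. Draw $U$ uniformly from $[1,2]$ and set
\[
t_l=\lceil2^lU\rceil,\qquad G_l=2^{l/(2\theta+1)},\qquad l\ge0 .
\]
The integers $t_l$ are strictly increasing. Take $\gamma_k=\lambda_k=0$ for $k<t_0$, and
\begin{equation}\label{eq:random}
(\gamma_k,\lambda_k)=\begin{cases}
\big(\gamma_*/k,\ k/\gamma_*-1\big),&k=t_l,\\[2pt]
\big(\gamma_*G_l^{-1}(1+i/G_l)^{\nu-1},\ 0\big),&k=t_l+i,\quad 0<i<t_{l+1}-t_l .
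\end{cases}
\end{equation}
This schedule satisfies \eqref{eq:stable} and $\gamma_k\le\gamma_*$.

Fix $U$ and $l$, and write $G=G_l$. At $k=t_l$ we have $1-a_k=\gamma_k$. Since $Q_k(0)\le k-1$ for every schedule, $Q_{t_l+1}(0)\le\gamma_{t_l}^2t_l\le1/G$. For $t_l<m\le t_{l+1}$ it follows that
\[
Q_m(0)\le\frac1G+\frac1{G^2}\int_0^\infty(1+t/G)^{2\nu-2}dt\lesssim\frac1G .
\]
Let $n=t_l+i$ with $0\le i<t_{l+1}-t_l$. If $i\ge G$, apply Proposition \ref{prop:upper} with $m=t_l+\lceil i/2\rceil$. Here $\bar\lambda=0$, $\bar\gamma\lesssim G^{-1}(i/G)^{\nu-1}$, and $\Gamma\ge c_1(i/G)^\nu$ for a constant $c_1>0$. If $i<G$, use the uniform bound of that proposition. We obtain $R_{n+1}\lesssim h_l(i)$, uniformly in $U$, $l$ and $i$, where $h_l(i)=1$ for $i<G$ and
\[
h_l(i)=\sum_jg_j^2\tau_j^{2\theta}e^{-2c_1\tau_j(i/G)^\nu}
+\frac1G\Big(\frac iG\Big)^{\nu-1}+\frac1G\Big(\frac iG\Big)^{-\nu(2-s)}
\quad\text{for }i\ge G .
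\]
Each of the three terms decreases in $i$, so its sum over $1\le i\le2^{l+2}$ is at most its integral over $(0,2^{l+2})$. Substitute $v=i/G$ and use $2^{l+2}/G=4G^{2\theta}$. Since $1/\nu=2\theta$ and $\nu(2-s)<1$, the three integrals are bounded by
\begin{gather*}
G\sum_jg_j^2\tau_j^{2\theta}\int_0^\infty e^{-2c_1\tau_jv^\nu}dv\lesssim G\sum_jg_j^2,\\
\int_0^{4G^{2\theta}}v^{\nu-1}dv\lesssim G,\qquad
\int_0^{4G^{2\theta}}v^{-\nu(2-s)}dv\lesssim G^{2\theta-2+s}\le G .
\end{gather*}
The last inequality is where $2\theta\le3-s$ is used. Hence $\sum_{i=0}^{2^{l+2}}h_l(i)\lesssim G_l$.

Now fix $n\ge2$ and average over $U$. The relation $t_l\le n<t_{l+1}$ forces $2^l\le n<2^{l+2}$, which leaves at most two values of $l$. Also $\mathbb P(t_l=t)\le2^{-l}$ for each integer $t$. Therefore
\[
P_{n+1}\lesssim\sum_{l:\,2^l\le n<2^{l+2}}2^{-l}\sum_{i=0}^{2^{l+2}}h_l(i)\lesssim n^{-1+\frac1{2\theta+1}} .
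\]

\smallskip\emph{The case $s=0$, $\theta>1$.} Take
\[
\gamma_k=\gamma_*\big[(k+2)\log(k+2)\big]^{-2/3},\qquad
1-\gamma_k\lambda_k=\frac{\log(k+1)}{\log(k+2)} .
\]
Then $a_k\le[(k+1)\log(k+2)]^{-1}<1/2$, so \eqref{eq:stable} holds. Let $\delta_n=(n\log(n+1))^{-2/3}$ and $m=\lceil n/2\rceil$. We have $\bar\gamma\asymp\delta_n$, $\Gamma\asymp n\delta_n$, $\bar\lambda^2\lesssim\delta_n$, and
\[
Q_m(0)=\sum_{k<m}\gamma_k^2\,\frac{\log^2(k+2)}{\log^2(m+1)}\lesssim\frac1{\log^2(n+1)} .
\]
Since $(n\delta_n)^{-2}=\delta_n\log^2(n+1)$, the last term of \eqref{eq:upper} is $\lesssim\delta_n$. The first term is $o(\delta_n)$ because $\theta>1$.\qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:predlow}.}
Parts (a) and (c) follow from Proposition \ref{prop:lower} with $2\alpha=2-s$ and $2\alpha=3-s$, respectively.

\smallskip\emph{Part (d).} The hypothesis gives $\Delta_0=0$ and $\E S_n\lesssim n^{1/(2\theta+1)}$. For every small $x$ we can therefore choose $n\asymp x^{-(2\theta+1)}$ with $x\,\E S_n\le c_0$, and then a realization with $S_n\le\E S_n$. By Proposition \ref{prop:trade} and \eqref{eq:rhoH}, $\rho_{n+1}\ge1/2$ on $[0,x]$. Hence
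\[
\sum_{\tau_j\le x}u_j^2\le4R_{n+1}\le4S_n/n\lesssim x^{2\theta}.
\]
Summing over dyadic $x$ shows that $\sum_j\tau_j^{-2\theta'}u_j^2<\infty$ for $0<\theta'<\theta$. As $\Delta_0=0$, we have $L_C^{1/2}\beta^*=\sum_ju_je_j$, and the claim follows.

\smallskip\emph{Part (b).} Put $\delta_n=n^{-2/3}$ if $s>0$, and $\delta_n=(n\log(n+1))^{-2/3}$ if $s=0$. Consider a deterministic schedule with $P_n\lesssim\delta_n$. We show that $P_n\ne o(\delta_n)$ and, when $s>0$, that Assumption \ref{as:theta} holds with $\theta=1$. Together with Theorem \ref{thm:predup}(b), this gives all the assertions. For $m=2^l$ write
\[
A_l=\sum_{k=m}^{2m-1}a_k,\qquad\Gamma_l=\sum_{k=m}^{2m-1}\gamma_k .
\]

\emph{Step 1: accuracy limits $A_l$ and $\Gamma_l$.} If $u_j\ne0$, then $\rho_k(\tau_j)\to0$ by \eqref{eq:decomp}. The first recursion in \eqref{eq:rec} can be written as $a_k(1-\rho_k)=\rho_{k+1}-\rho_k+x\gamma_k\rho_k$. Summing it gives, for each such $j$ and all large $l$,
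\begin{equation}\label{eq:budget}
\tfrac12A_l\le\rho_{2m}(\tau_j)+\tau_j\sum_{k=m}^{2m-1}\gamma_k\rho_k(\tau_j).
\end{equation}
Taking $j=j_*$ we get
\begin{equation}\label{eq:budget2}
A_l\lesssim(1+\Gamma_l)\max_{m\le k\le2m}P_k^{1/2}.
\end{equation}
At $x=y_*$ the second recursion gives $\gamma_k^2\le Q_{k+1}-Q_k+2(a_k+\gamma_k)Q_k$, and $Q_k(y_*)\lesssim P_k$ by Lemma \ref{lem:decomp}. Consequently
\[
\frac{\Gamma_l^2}{m}\le\sum_{k=m}^{2m-1}\gamma_k^2\lesssim(1+A_l+\Gamma_l)\delta_m\lesssim(1+\Gamma_l)\delta_m .
\]
Since $2^l\delta_{2^l}$ eventually grows geometrically, we conclude that
\begin{equation}\label{eq:Gamma}
1+\Gamma_l\lesssim m\delta_m,\qquad\sum_{k\le n}\gamma_k\lesssim n\delta_n .
\end{equation}

\emph{Step 2: $A_l=o(m\delta_m^{3/2})$ is impossible.} Suppose it holds. Then $A_l=o(1)$ if $s>0$, and $A_l=o(1/l)$ if $s=0$. So $\sum_{k\le n}a_k$ is $o(\log n)$ in the first case and $o(\log\log n)$ in the second.

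We have $a_k\le\rho_{k+1}(y_*)\to0$ and $\gamma_k^2\le Q_{k+1}(y_*)\to0$. Infinitely many $\gamma_k$ are positive. Indeed, if only $N$ were, \eqref{eq:defs} would give $(1-\rho_n(y_*))^2\le NQ_n(y_*)$, which is false for large $n$. Fix $k_0$ with $\gamma_{k_0}>0$ and $a_k+\gamma_k\le1/2$ for all $k>k_0$.

Let $x\to0$ along a sequence with $d(x)\gtrsim x^{-s}$, and choose $n$ with $n\delta_n\asymp1/x$. By \eqref{eq:Gamma} and the bound $1-z\ge e^{-2z}$ on $[0,1/2]$,
\[
Q_{n+1}(x)\ge\gamma_{k_0}^2\,\omega_{k_0+1}^n(x)^2\gtrsim\exp\Big(-4\sum_{k\le n}a_k\Big).
\]
Now \eqref{eq:basic} gives
\[
\frac{P_{n+1}}{\delta_n}\gtrsim\frac{(n\delta_n)^{s-2}}{\delta_n}\exp\Big(-4\sum_{k\le n}a_k\Big)
=\begin{cases}n^{s/3-o(1)},&s>0,\\ (\log n)^{2-o(1)},&s=0.\end{cases}
\]
This contradicts $P_n\lesssim\delta_n$.

\emph{Step 3: conclusion.} If $P_n=o(\delta_n)$, then \eqref{eq:budget2} and \eqref{eq:Gamma} give $A_l=o(m\delta_m^{3/2})$, which Step 2 excludes.

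Finally let $s>0$, and suppose that Assumption \ref{as:theta} fails for $\theta=1$. As $\Delta_0=0$, this means that $D_J^2=\sum_{j\le J}u_j^2/\tau_j^2\to\infty$. Fix $J\ge j_*$, multiply \eqref{eq:budget} by $u_j^2/\tau_j^2$ and sum over $j\le J$. The Cauchy--Schwarz inequality, \eqref{eq:decomp} and \eqref{eq:Gamma} give, as $l\to\infty$,
\[
\tfrac12D_J^2A_l\le o(1)+D_J\sum_{k=m}^{2m-1}\gamma_kP_k^{1/2}\le o(1)+MD_J,
\]
with $M$ independent of $J$. Thus $\limsup_lA_l\le2M/D_J$ for every large $J$, so $A_l\to0$. Again Step 2 excludes this.\qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor:exact}.}
Assumption \ref{as:cap} holds for every $s\in(s^*,1)$. Theorem \ref{thm:predup} therefore shows that the supremum is at least the stated value.

If $d(x)\lesssim x^{-s}$, then $\Tr(T_K^{s'})<\infty$ for all $s'>s$. Hence Assumption \ref{as:nondeg} holds for every $s\in[0,s^*)$. It also holds for $s=0$, because the rank is infinite. Parts (a)--(c) of Theorem \ref{thm:predlow} give the restrictions that do not involve $\theta^*$, and part (d) gives the one that does.\qed

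\section{Analysis for the Estimation Error}\label{sec:est}

Here $p=1$ and $\alpha=r$.

\medskip\noindent\textbf{Proof of Theorem \ref{thm:estup}.}
Assumption \ref{as:r} gives \eqref{eq:source}. Take $\gamma_k=\gamma_*k^{-(2r+s)/(2r+s+1)}$. The statements for $\lambda_k=0$ are Proposition \ref{prop:poly}(i), and the statement for $r\le1$ is Proposition \ref{prop:poly}(ii).\qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm:estlow}.}
By Proposition \ref{prop:lower}, $E_n=o(n^{-2\alpha/(2\alpha+s+1)})$ forces $2\alpha<2$ in $\Sr$ and $2\alpha<1-s$ in $\Sz$. The values $\alpha=1$ and $\alpha=(1-s)/2$ give the exponents $2/(3+s)$ and $(1-s)/2$.\qed

\medskip
These proofs show where the two problems differ. At the spectral scale $x$, the early noise of an unregularized run contributes at least $x^{2-p-s}$ to the error, up to a constant. By \eqref{eq:trade}, regularization can reduce this at most by the factor $S_n$, which is of order $x^{-1-ps}$ at the rates in question. What remains is $x^{3-s}$ for prediction and $x^2$ for estimation. The squared bias of deterministic regularization at this scale is of order $x^2$, so only prediction leaves room for a further gain.

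\begin{thebibliography}{99}

\bibitem{BBG} R. Berthier, F. Bach and P. Gaillard. Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. \emph{NeurIPS}, 2020.

\bibitem{CY} T. T. Cai and M. Yuan. Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.}, 107, 2012.

\bibitem{CCG} N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. \emph{IEEE Trans. Inform. Theory}, 50, 2004.

\bibitem{CTFG} X. Chen, B. Tang, J. Fan and X. Guo. Online gradient descent algorithms for functional data learning. \emph{J. Complexity}, 70, 2022.

\bibitem{DB} A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.}, 44, 2016.

\bibitem{GKKN} R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. arXiv:1904.12838, 2019.

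\bibitem{Gro} C. W. Groetsch. \emph{The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind}. Pitman, 1984.

\bibitem{GGS} X. Guo, Z.-C. Guo and L. Shi. Capacity dependent analysis for functional online learning algorithms. arXiv:2209.12198, 2022.

\bibitem{Kah} N. Kahal\'e. Stochastic gradient descent with initial regularization. arXiv:2608.22953, 2026.

\bibitem{KRT} M.-Y. Kao, J. H. Reif and S. R. Tate. Searching in an unknown environment: an optimal randomized algorithm for the cow-path problem. \emph{Inform. and Comput.}, 131, 1996.

\bibitem{KS} G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.

\bibitem{LWC} B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu. Optimal learning rate schedules under functional scaling laws: power decay and warmup--stable--decay. arXiv:2602.06797, 2026.

\bibitem{LZL} Y. Li, H. Zhang and Q. Lin. On the saturation effect of kernel ridge regression. \emph{ICLR}, 2023.

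\bibitem{MG} Y. Mao and Z.-C. Guo. Online regularized learning algorithm for functional data. arXiv preprint, November 2022.

\bibitem{NR} G. Neu and L. Rosasco. Iterate averaging as regularization for stochastic gradient descent. arXiv:1802.08009, 2018.

\bibitem{TY} P. Tarr\`es and Y. Yao. Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{WBY} J. Wu, V. Braverman and L. F. Yang. Obtaining adjustable regularization for free via iterate averaging. arXiv:2008.06736, 2020.

\bibitem{WZBGK} J. Wu, D. Zou, V. Braverman, Q. Gu and S. M. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. arXiv:2110.06198, 2021.

\bibitem{YS} J.-Q. Yang and L. Shi. Learning operators by regularized stochastic gradient descent with operator-valued kernels. arXiv:2504.18184, 2025.

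\bibitem{YC} M. Yuan and T. T. Cai. A reproducing kernel Hilbert space approach to functional linear regression. \emph{Ann. Statist.}, 38, 2010.

\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:decomp}}

Recall that $\langle\beta,L_Kf\rangle_K=\langle\beta,f\rangle_2$ for $\beta\in\mathcal H_K$ and $f\in\mathcal L^2(\mathcal T)$. Hence the functions $\psi_j=\tau_j^{-1/2}L_KL_C^{1/2}e_j$ are orthonormal in $\mathcal H_K$, and
\[
L_C^{1/2}\psi_j=\tau_j^{1/2}e_j,\qquad
\langle\beta,\psi_j\rangle_K=\tau_j^{-1/2}\langle L_C^{1/2}\beta,e_j\rangle_2 .
\]
Moreover $\E\|L_KX\|_K^2=\Tr T_K=\sum_j\E\langle L_KX,\psi_j\rangle_K^2$. So $L_KX$, and with it every iterate, lies almost surely in the closed span of the $\psi_j$.

Put $z_{k,j}=\langle L_C^{1/2}\beta_k,e_j\rangle_2-u_j$. Parseval's identity gives
\[
R_k=\Delta_p+\sum_j\tau_j^{-p}\,\E z_{k,j}^2 .
\]
Here $\Delta_0$ is the squared $\mathcal L^2$ distance from $L_C^{1/2}\beta^*$ to the span of the $e_j$, and $\Delta_1$ is the squared $\mathcal H_K$ distance from $\beta^*$ to the span of the $\psi_j$.

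Let $\xi_{k,j}=\langle X_k,L_KL_C^{1/2}e_j\rangle_2$, so that $\E\xi_{k,j}^2=\|T_Ke_j\|_2^2=\tau_j^2$. Given the first $k-1$ observations, $\langle\beta^*-\beta_k,X_k\rangle_2\,\xi_{k,j}$ has mean $-\tau_jz_{k,j}$. Thus \eqref{eq:alg} becomes
\[
z_{k+1,j}=(1-a_k-\gamma_k\tau_j)z_{k,j}-a_ku_j+\gamma_kB_{k,j},\qquad z_{1,j}=-u_j,
\]
where
\[
B_{k,j}=\varepsilon_k\xi_{k,j}+\big(\langle\beta^*-\beta_k,X_k\rangle_2\,\xi_{k,j}+\tau_jz_{k,j}\big).
\]
The two summands of $B_{k,j}$ are conditionally centered and conditionally uncorrelated. The first has variance $\sigma^2\tau_j^2$. By the Cauchy--Schwarz inequality and Assumption \ref{as:moment}, the conditional variance of the second is at most $c\,\tau_j^2\|L_C^{1/2}(\beta_k-\beta^*)\|_2^2$.

Comparing with \eqref{eq:rec}, we get $\E z_{k,j}=-\rho_k(\tau_j)u_j$. The variances $V_{k,j}=\operatorname{Var}z_{k,j}$ satisfy
\[
V_{k+1,j}=(1-a_k-\gamma_k\tau_j)^2V_{k,j}+\gamma_k^2\,\E B_{k,j}^2,\qquad
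\sigma^2\tau_j^2\le\E B_{k,j}^2\le(\sigma^2+cP_k)\tau_j^2 .
\]
Induction on $k$ shows that all these moments are finite and proves the stated bounds.

Under Assumption \ref{as:theta}, \eqref{eq:source} holds with $g_j=\langle g^*,e_j\rangle_2$. For Assumption \ref{as:r}, let $f_j=\tau_j^{-1/2}L_K^{1/2}L_C^{1/2}e_j$. By the singular value decomposition, these vectors are orthonormal and $T_C=\sum_j\tau_jf_j\otimes f_j$. Since $L_K^{1/2}f_j=\psi_j$, we have $\beta^*=\sum_j\tau_j^r\langle g_*,f_j\rangle_2\,\psi_j$. This gives \eqref{eq:source} with $g_j=\langle g_*,f_j\rangle_2$.\qed

\subsection{Proof of Lemma \ref{lem:speed}}

If $W_n(y)=0$, then $\gamma_1=\dots=\gamma_n=0$ and $H_n=0$. Otherwise put
\[
h^2=W_n(y)/n,\qquad q_k=Q_k(y)^{1/2},\qquad\Phi(q)=\log(1+q/h).
\]
Fix $k\le n$ and write $t=1-a_k>0$ and $v=1-\gamma_ky/t$. By \eqref{eq:stable} and $y\le1/2$, we have $1/2\le v\le1$. By \eqref{eq:rec}, $q_{k+1}^2=(tvq_k)^2+\gamma_k^2$.

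The function $\Phi$ is concave, $\Phi(0)=0$, and $\Phi(vq)\ge\Phi(q)+\log v$. Therefore
\[
\Phi(tvq_k)\ge t\,\Phi(vq_k)\ge t\,\Phi(q_k)+t\log v\ge(1-a_k)\Phi(q_k)-2y\gamma_k .
\]
Let $N_k=h^2+3q_{k+1}^2$. If $\gamma_k>0$, concavity also gives
\[
\Phi(q_{k+1})-\Phi(tvq_k)\ge\frac{q_{k+1}-tvq_k}{h+q_{k+1}}
\ge\frac{\gamma_k^2}{2q_{k+1}(h+q_{k+1})}\ge\frac{\gamma_k^2}{N_k}\ge4y\gamma_k-4y^2N_k,
\]
where the last step is $(\gamma_k-2yN_k)^2\ge0$. The inequality between the two ends is trivial if $\gamma_k=0$. Adding the two displays,
\[
2y\gamma_k\le\Phi(q_{k+1})-(1-a_k)\Phi(q_k)+4y^2N_k .
\]
Multiply by $\omega_{k+1}^n(0)\le1$ and sum over $k\le n$. The terms in $\Phi$ telescope to $\Phi(q_{n+1})$, which is at most $\log2$ because $q_{n+1}\le h$. Since $\sum_{k\le n}N_k\le4W_n(y)$, we obtain $2yH_n\le\log2+16y^2W_n(y)$.\qed

\end{document}
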